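# Minimax Optimality of Balanced Arrival Control in Quasi-Reversible Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much reward a controller can guarantee in a quasi-reversible queueing system when it knows only the arrival rates and the stationary law of the numbers of customers. For admission control and pricing with class-dependent rewards, we prove that the answer is the gain of the best balanced policy. Indeed, the same data are shared by reversible systems in which even a fully informed controller exceeds this gain by an arbitrarily small amount at most. We then allow only the service-time distributions to be unknown. The minimax identity persists in monotone Whittle networks with exponential demand and in an overloaded two-class Erlang system, but not in general. Lastly, we show that exponential demand with a common scale is the only demand for which balance is always free.

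## 1 Introduction

In this paper, we give a game-theoretic characterization of the *balanced* arrival-control policies that Comte and Moyal [6] defined for quasi-reversible queueing systems. Such a policy multiplies the stationary measure by a function of the macrostate, that is, of the numbers of customers of each class. Its gain therefore depends only on the arrival rates and on the stationary law of the uncontrolled macrostate. Many systems, with different schedulers, routes and service times, share these data. We call them the *realizations* of one macroscopic model.

Balance has a cost: in the examples of [6, Section 5.3], an imbalanced policy does strictly better. The usual reasons for accepting this cost are tractability and insensitivity. However, a cautious operator does not need the same gain in every realization. A good lower bound is enough. This raises the following question: *can an imbalanced policy beat the best balanced policy in all realizations at once?*

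Our first main result (Theorem 2) says that it cannot, even if the policy may depend on the realization and observe its microstate. If $G^*$ is the best balanced gain, then

$$\inf_{\text{realizations }Q}\ \sup_{\text{policies }\gamma} G(Q,\gamma)=G^*.$$

The result holds on finite and infinite state spaces. It needs one assumption on the rewards, which holds in all the examples of [6] and is essentially necessary (Proposition 3). For admission control with positive rewards and a unique best balanced policy, we also prove that every other policy based on the macrostate has a strictly smaller guarantee (Theorem 7).

We then restrict the uncertainty to the service-time distributions of a Whittle network. The identity survives for pricing with exponential demand in monotone networks, which include all loss networks (Theorem 9). If the demand scale is common to all classes, the *unconstrained* optimal policy under exponential service times is itself balanced, and no other demand has this property (Proposition 10). The identity also survives for admission control in an overloaded two-class Erlang system (Theorem 11). A toy example shows that it can fail for this weaker adversary.

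Earlier work characterizes balance by exact insensitivity [3, 4], or optimizes within the class of balanced policies [3, 6, 9, 12, 17]. With a single class, every policy based on the macrostate is balanced, so prices that are optimal for exponential service times keep their revenue under other distributions [2, 11]. Our results extend this robust optimality to several classes, where balance is a real constraint. For the multi-class Erlang system, static prices earn at least 78.9% of the optimal revenue [7]. Robust queueing control has also been studied asymptotically, with an adversary who perturbs the rates [5]. We know of no earlier exact minimax theorem for balanced policies with several classes.

Our proof follows Wald's scheme of pairing a rule of constant risk with a least favorable environment [20]. The new step is to turn a dual solution of the balanced problem into such an environment.

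### 1.1 Overview

Section 2 defines macroscopic models and their realizations. The minimax theorem and its consequences are in Section 3. Section 4 deals with unknown service-time distributions, and Section 5 concludes. Three proofs are deferred to the appendices.

### 1.2 Notation

There are $n$ classes, $e_i$ is the $i$-th unit vector of $\mathbb N^n$, and $\|x\|=\sum_i x_i$. A *Ferrers set* is a nonempty set $\mathcal X\subseteq\mathbb N^n$ that is closed downward for the coordinatewise order. An *arc* is a pair $a=(x,i)$ with $x,x+e_i\in\mathcal X$. We write $a^-=x$ and $a^+=x+e_i$, and $\mathcal E$ is the set of arcs. For $h:\mathcal X\to\mathbb R$, we set $\nabla_a h=h(a^+)-h(a^-)$. Products of vectors indexed by arcs, such as $\theta\nabla h$, are taken arc by arc. If $w$ is a word on the classes, $|w|\in\mathbb N^n$ counts its letters.

## 2 Macroscopic models

We first separate what the controller knows (Section 2.1) from what it optimizes (Section 2.2).

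### 2.1 Realizations

Following [6, Section 2], a queueing system $Q=(\mathcal S,|\cdot|,q)$ is a continuous-time Markov chain with rates $q$, together with a counting function $|\cdot|:\mathcal S\to\mathbb N^n$. Let $\mathcal S_x=\{s:|s|=x\}$. The set $\mathcal S_0$ is a singleton, and each transition is an arrival, a departure, or leaves $|s|$ unchanged. The reachability assumption of [6] is in force. It holds in particular if every state can be reached from the empty state without departures, and emptied without arrivals. The system is *quasi-reversible* if its stationary measure $m$ satisfies

$$m(s)\sum_{t\in\mathcal S_{|s|+e_i}}q(s,t)=\sum_{t\in\mathcal S_{|s|+e_i}}m(t)q(t,s)\qquad\text{for all }s\text{ and }i.$$

**Definition 1.** A *macroscopic model* consists of a Ferrers set $\mathcal X$, bounded arrival rates $\lambda_a>0$ for $a\in\mathcal E$, and a summable function $\Pi:\mathcal X\to\mathbb R_{>0}$ with $\Pi(0)=1$. A *realization* of this model is a quasi-reversible system with macrostate space $\mathcal X$ and finite sets $\mathcal S_x$, such that:

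1. for each arc $(x,i)$, the total class-$i$ arrival rate is $\lambda_{(x,i)}$ in every state of $\mathcal S_x$;
2. its stationary measure satisfies $\sum_{s\in\mathcal S_x}m(s)=\Pi(x)$ for each $x$.

Let $\varphi_a=\lambda_a\Pi(a^-)/\Pi(a^+)$. The simplest realization, which we call the *Markov realization*, has $\mathcal S=\mathcal X$ and crosses arc $a$ upward at rate $\lambda_a$ and downward at rate $\varphi_a$. As another example, processor-sharing and preemptive last-come-first-served queues with the same arrival rates and mean service times realize the same model [10].

### 2.2 Rewards and policies

In macrostate $x$, the controller picks a probability $\gamma_a\in[0,1]$ for each arc leaving $x$. The corresponding arrival rates are multiplied by $\gamma_a$, and reward accrues at rate

$$\bar r(x,\gamma)=r(x)+\sum_{a^-=x}\lambda_aR_a(\gamma_a).$$

Here $r$ is arbitrary, and each $R_a:[0,1]\to\mathbb R$ is continuous and concave. *Admission control* is the case $R_a(\gamma)=b_a\gamma$. In *pricing*, $R_a(\gamma)$ is $\gamma$ times the price that a fraction $\gamma$ of the customers accept. We assume that

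$$\sum_x\Pi(x)M(x)<\infty,\qquad M(x)=1+|r(x)|+\sum_{a^-=x}\lambda_a\max|R_a|.$$

A *policy* for $Q$ selects these probabilities as a function of the microstate. Its *gain* $G(Q,\gamma)$ is the stationary mean of $\bar r$. We set $G(Q,\gamma)=-\infty$ if there is no stationary distribution or if $\bar r$ is not integrable. This never happens for balanced policies, nor in the realizations built below.

A *balance function* is a non-increasing function $\Gamma:\mathcal X\to[0,1]$ with $\Gamma(0)=1$. A microstate-independent policy is $\Gamma$-*balanced* if $\Gamma(a^-)\gamma_a=\Gamma(a^+)$ for each arc. We use two results of [6].

- **(F1)** A $\Gamma$-balanced policy turns the stationary measure $m(s)$ into $m(s)\Gamma(|s|)$ [6, Section 3.3]. In every realization, the macrostate then has law $\pi_\Gamma\propto\Pi\Gamma$, and the gain is $G(\Gamma)=\sum_x\pi_\Gamma(x)\bar r(x,\gamma(x))$.
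- **(F2)** If $\mathcal X$ is finite and each $R_a$ is affine, then $G(\Gamma)$ is maximized by the indicator of a Ferrers subset of $\mathcal X$, called a *mask* ([6, Section 5.2], extending [9]).

Let $G^*=\max_\Gamma G(\Gamma)$. The maximum is attained: balance functions form a compact set for pointwise convergence, on which $G$ is continuous by dominated convergence.

A microstate-independent policy is *myopic* if $\gamma_a$ maximizes $R_a$ for each arc, and *positive* if $\gamma_a>0$ for each arc.

**Assumption M.** Some myopic policy is a pointwise limit of positive balanced policies.

Assumption M holds if $R_a$ depends only on the class of $a$, because policies that are constant for each class are balanced. It also holds if every $R_a$ is non-decreasing, by taking $\gamma\equiv1$. This covers the three toy examples of [6]. It covers the case study of [6] too, since the completion rate there is the admission rate minus a linear function of the mean macrostate.

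## 3 Balanced policies are minimax optimal

We state the theorem in Section 3.1, prepare its proof in Section 3.2, and build the least favorable systems in Section 3.3. Section 3.4 gives two consequences.

### 3.1 Main result

**Theorem 2.** *Under Assumption M,*

$$\inf_Q\sup_\gamma G(Q,\gamma)=G^*=\max_{\gamma\text{ microstate-independent}}\ \inf_Q G(Q,\gamma),\tag{1}$$

*where $Q$ ranges over the realizations of the model. The identity remains true if $Q$ ranges only over reversible realizations without internal transitions.*

When $\mathcal X$ is finite, stationary policies are optimal among all history-dependent ones [16, Chapter 8]. Hence no learning algorithm can guarantee a long-run reward above $G^*$ either. The next result shows that Assumption M cannot be dropped.

**Proposition 3.** *Let $\mathcal X$ be finite. If no myopic policy is balanced, then (1) fails for some $r$. In particular, if no $R_a$ is maximized at $0$, then (1) holds for every $r$ if and only if Assumption M holds.*

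*Proof.* Take $r(x)=-\sum_{a^-=x}\lambda_a\max R_a$. Then $\bar r\le0$, and a myopic policy has gain $0$ in every realization. A $\Gamma$-balanced policy with gain $0$ must be myopic on the support of $\Gamma$. It can be made myopic elsewhere while staying $\Gamma$-balanced, contrary to the hypothesis. Thus $G^*<0$. For the second claim, if no $R_a$ is maximized at $0$, then a balanced myopic policy is positive. ∎

### 3.2 Duality and thinned chains

In this subsection, $\mathcal X$ is finite. For $v\in\mathbb R^{\mathcal E}$, define

$$B_x(v,\gamma)=\bar r(x,\gamma)+\sum_{a^-=x}\lambda_a\gamma_av_a-\sum_{a^+=x}\varphi_av_a,$$

and let $D_x(v)=\max_\gamma B_x(v,\gamma)$ and $D(v)=\max_xD_x(v)$. For affine rewards, the following lemma is the classical duality between closures and flows [15]. The concave reformulation in its proof appears for one class in [2].

**Lemma 4.** *We have $G^*=\inf_vD(v)$. The infimum is attained if each $R_a$ is affine.*

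*Proof.* Let $\mathcal K$ be the compact convex set of pairs $(\pi,z)$, where $\pi$ is a distribution on $\mathcal X$ and $0\le z_a\le\pi(a^-)$ for each arc. On $\mathcal K$, the function

$$F(\pi,z)=\sum_x\pi(x)r(x)+\sum_a\lambda_a\pi(a^-)R_a\big(z_a/\pi(a^-)\big)$$

is continuous and concave, where a term with $\pi(a^-)=0$ is read as zero.

The constraint $\lambda_az_a=\varphi_a\pi(a^+)$ can be rewritten as $z_a/\Pi(a^-)=\pi(a^+)/\Pi(a^+)$. It therefore holds on all arcs if and only if $\pi=\pi_\Gamma$ and $z_a=\pi(a^-)\gamma_a$ for some $\Gamma$-balanced policy $\gamma$. Hence

$$G^*=\max_{\mathcal K}\inf_v\Big[F(\pi,z)+\sum_av_a\big(\lambda_az_a-\varphi_a\pi(a^+)\big)\Big].$$

By the minimax theorem [18], we can exchange the two operations. Maximizing over $z$ gives $\sum_x\pi(x)D_x(v)$, and maximizing over $\pi$ gives $D(v)$. In the affine case, $D$ is convex, piecewise linear and bounded below, so it has a minimum. ∎

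To interpret $D$, fix $\theta\in(0,1]^{\mathcal E}$. The *thinned chain* is the controlled chain on $\mathcal X$ that crosses arc $a$ upward at rate $\theta_a\lambda_a\gamma_a$ and downward at rate $\theta_a\varphi_a$. Its reward rate is still $\bar r$. Let $\sigma$ be its stationary distribution and $G_\theta(\gamma)$ its gain.

For any function $h$, the difference $B_x(\theta\nabla h,\gamma(x))-\bar r(x,\gamma(x))$ is the generator of this chain applied to $h$. Its mean under $\sigma$ is zero, so

$$G_\theta(\gamma)=\sum_x\sigma(x)B_x(\theta\nabla h,\gamma(x))\le D(\theta\nabla h).\tag{2}$$

Thus we want a nearly optimal dual vector of the form $\theta\nabla h$. This only constrains the *signs* of its entries, and we obtain suitable signs by canceling cycles, as in network flow theory [1].

**Lemma 5.** *Suppose that some positive balanced policy $\gamma^\circ$ is myopic. Let $v\in\mathbb R^{\mathcal E}$, $\mathcal F\subseteq\mathcal E$ and $\eta>0$. There exist a vector $v'$, equal to $v$ outside $\mathcal F$, and a function $h$ such that*

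$$v'_a\nabla_ah>0\ \text{ for }a\in\mathcal F,\qquad D_x(v')\le D_x(v)+\eta\ \text{ for }x\in\mathcal X.$$

*Proof.* Let $\pi^\circ$ be the macrostate law under $\gamma^\circ$. By balance,

$$c_a:=\pi^\circ(a^-)\lambda_a\gamma^\circ_a=\pi^\circ(a^+)\varphi_a>0.$$

Define $\psi_a(t)=\max_\gamma(R_a(\gamma)+\gamma t)-R_a(\gamma_a^\circ)-\gamma_a^\circ t$. This function is convex and nonnegative, and $\psi_a(0)=0$ because $\gamma^\circ$ is myopic. Moving $t$ toward $0$ therefore does not increase $\psi_a(t)$. Moreover,

$$\pi^\circ(x)D_x(v)=\pi^\circ(x)\Big(\bar r(x,\gamma^\circ)+\sum_{a^-=x}\lambda_a\psi_a(v_a)\Big)+\sum_{a^-=x}c_av_a-\sum_{a^+=x}c_av_a.\tag{3}$$

Orient each $a\in\mathcal F$ upward if $v_a>0$ and downward if $v_a<0$, and let it carry the flow $c_a|v_a|$. If there is a directed cycle, subtract the smallest flow on this cycle from all of its flows. The difference of the last two sums in (3) is unchanged, and no term $\psi_a(v_a)$ increases. Thus no $D_x$ increases, and at least one entry of $v$ becomes zero.

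After finitely many steps the orientation is acyclic. A topological ordering then gives an injective function $h$ with $v_a\nabla_ah>0$ whenever $a\in\mathcal F$ and $v_a\ne0$. Take $v'_a=v_a+\delta\nabla_ah$ on $\mathcal F$, with $\delta>0$ small enough. ∎

### 3.3 Least favorable realizations

*Proof of Theorem 2.* By (F1), the best balanced policy earns $G^*$ in every realization. It suffices to build realizations in which no policy earns much more. We proceed in four steps.

*Step 1: A dual vector, for finite $\mathcal X$.* We claim that, for each $\eta>0$, there exist $\theta\in(0,1)^{\mathcal E}$ and $h$ with $D(\theta\nabla h)\le G^*+\eta$.

By Assumption M, there is a positive balanced policy $\gamma^\circ$ with $R_a(\gamma_a^\circ)\ge\max R_a-\delta$ on all arcs, where $\delta>0$ is as small as we wish. Replace $R_a$ with the concave function $\min(R_a,R_a(\gamma_a^\circ))$. This makes $\gamma^\circ$ myopic, does not increase $G^*$, and changes $D$ by at most $n\delta\max_a\lambda_a$.

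Lemmas 4 and 5, with $\mathcal F=\mathcal E$, now give $v$ and $h$ such that $v_a\nabla_ah>0$ on all arcs and $D(v)\le G^*+\eta$ for the original rewards. After multiplying $h$ by a large constant, $\theta_a=v_a/\nabla_ah$ lies in $(0,1)$.

*Step 2: Truncation.* For general $\mathcal X$, let

$$\mathcal X_L=\{x\in\mathcal X:\|x\|\le L\},\qquad \tau_L=\sum_{\|x\|\ge L}\Pi(x)M(x),$$

so that $\tau_L\to0$. Restrict the model to $\mathcal X_L$, and replace $r(x)$ with $\max_\gamma\bar r(x,\gamma)$ when $\|x\|=L$. A balance function on $\mathcal X_L$ extends by zero to $\mathcal X$. Since $\pi_\Gamma\le\Pi$, its gains in the two models differ by at most $2\tau_L$. Step 1 therefore gives $\theta$ and $h$ for the restricted model with

$$D(\theta\nabla h)\le G^*+2\tau_L+\eta.\tag{4}$$

We set $\theta_a=0$ on the arcs that leave $\mathcal X_L$.

*Step 3: Construction.* The microstates are the pairs $(y,w)$, where $y\in\mathcal X_L$ and $w$ is a word with $y+|w|\in\mathcal X$. The counting function is $y+|w|$. Intuitively, $y$ counts lasting customers, and $w$ is a stack of fleeting customers. We call $(y,\varnothing)$ a *core* state.

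Let $x=y+|w|$, and let $a=(x,i)$ be an arc. The class-$i$ arrival transitions are

$$\begin{aligned}
(y,\varnothing)&\to(y+e_i,\varnothing)&&\text{at rate }\theta_a\lambda_a,\\
(y,\varnothing)&\to(y,i)&&\text{at rate }(1-\theta_a)\lambda_a,\\
(y,w)&\to(y,wi)&&\text{at rate }\lambda_a,\text{ if }w\ne\varnothing.
\end{aligned}$$

In each $\mathcal S_x$, select a *main* state. It is $(x,\varnothing)$ if $x\in\mathcal X_L$, and any state of the form $(0,w)$ otherwise. For $\varepsilon\in(0,1)$ and $s\in\mathcal S_x$, let

$$m(s)=\Pi(x)\Big((1-\varepsilon)\mathbb 1[s\text{ is main}]+\frac{\varepsilon}{\operatorname{card}\mathcal S_x}\Big).$$

For each arrival transition $s\to t$, add a departure $t\to s$ at rate $m(s)q(s,t)/m(t)$. There are no other transitions.

The resulting system $Q_\varepsilon$ satisfies detailed balance with respect to $m$, so it is reversible and quasi-reversible. Every state can be reached by arrivals and emptied by departures. Both conditions of Definition 1 hold by construction.

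*Step 4: The gain of an arbitrary policy.* Fix a policy $\gamma$ for $Q_\varepsilon$. The terms $O(\varepsilon)$ below are uniform in $\gamma$, for fixed $L$, $\theta$ and $h$.

Keeping only the transitions between core states gives the thinned chain of the restricted model, except that its downward rates are $\theta_a\varphi_a+O(\varepsilon)$. Let $\sigma$ be the stationary distribution of this chain. As in (2), and by (4),

$$\sum_{s\text{ core}}\sigma(s)\bar r(|s|,\gamma(s))\le G^*+2\tau_L+\eta+O(\varepsilon).\tag{5}$$

For each $y$, the states $(y,w)$ form a tree that is attached to the rest of the chain only at $(y,\varnothing)$. Extending $\sigma$ along these trees by detailed balance thus gives a stationary measure of the controlled system. Since admission probabilities are at most $1$, we have $\sigma(y,w)\le m(y,w)/m(y,\varnothing)$.

Now $m(0,\varnothing)=1$, and $m(y,\varnothing)\ge(1-\varepsilon)\min_{\mathcal X_L}\Pi$ for every $y$. Summing separately over the main states and the others, we get

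$$T:=\sum_{s\text{ not core}}\sigma(s)M(|s|)\le\tau_L+O(\varepsilon).$$

The chain is non-explosive, since its arrival rates are bounded and it has no internal transitions. Normalizing $\sigma$, whose total mass is at least $1$, therefore gives its stationary distribution. As $\bar r-G^*\le(1+|G^*|)M$, we deduce from (5) that

$$G(Q_\varepsilon,\gamma)-G^*\le2\tau_L+\eta+O(\varepsilon)+(1+|G^*|)\,T.$$

Choosing $L$ large, then $\eta$ small, then $\varepsilon$ small completes the proof. ∎

When $\mathcal X$ is finite, we can take $L$ so large that $\tau_L=0$. The stationary distribution of a finite unichain process is continuous in its rates. Hence Steps 3 and 4 also show that, for each $\theta\in(0,1)^{\mathcal E}$ and each microstate-independent policy $\gamma$,

$$\lim_{\varepsilon\to0}G(Q_\varepsilon,\gamma)=G_\theta(\gamma).\tag{6}$$

### 3.4 Two consequences

The first consequence concerns constraints, such as bounds on blocking probabilities. Call *performance vector* the pair formed by the stationary law of the macrostate and the vector of per-class throughputs.

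**Corollary 6.** *Let $\mathcal X$ be finite, and let $\mathcal C$ be a closed convex set. Suppose that, in each realization, some policy has its performance vector in $\mathcal C$. Then a single balanced policy has its performance vector in $\mathcal C$ in all realizations.*

*Proof.* Under a balanced policy, the throughput of class $i$ is the sum of $\varphi_a\pi_\Gamma(a^+)$ over the class-$i$ arcs. The balanced performance vectors thus form a polytope, which does not depend on the realization. If this polytope misses $\mathcal C$, some linear form has a maximum $G^*$ on the polytope that is strictly below its infimum on $\mathcal C$. This form is the gain of an admission control problem with class-dependent rewards. By Theorem 2, in some realization no policy reaches $\mathcal C$. ∎

The second consequence is that robustness *forces* balance.

**Theorem 7.** *Consider admission control with $\mathcal X$ finite and $b_a>0$ on all arcs. Suppose that exactly one mask $\mathcal A$ has gain $G^*$. If a microstate-independent policy $\gamma$ satisfies $G(Q,\gamma)\ge G^*$ in every realization, then $\gamma_a=\mathbb 1[a^+\in\mathcal A]$ whenever $a^-\in\mathcal A$.*

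*Proof.* See Appendix A. ∎

## 4 Unknown service-time distributions

In $Q_\varepsilon$, the probability that a customer is fleeting depends on the state that it finds. We now consider a weaker adversary, who only chooses one service-time distribution per class. Sections 4.2 and 4.3 give two settings in which this is enough, and Section 4.4 gives one in which it is not.

### 4.1 Whittle realizations

From now on, $\mathcal X$ is finite and $\lambda_{(x,i)}=\lambda_i$. Write $\varphi_i(x)=\varphi_{(x-e_i,i)}$, with $\varphi_i(x)=0$ if $x_i=0$.

In a *Whittle realization*, class-$i$ customers have i.i.d. phase-type requirements of mean $1$, and they share the service rate $\varphi_i(x)$ equally. The microstate counts the customers in each phase. This system is a multi-class Whittle network restricted to $\mathcal X$, and its macrostate has stationary measure $\Pi$ for all requirement distributions ([4] and [6, Section 4.2]). It is therefore a realization. Let

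$$W=\inf_{Q\text{ Whittle}}\ \sup_\gamma G(Q,\gamma).$$

By (F1), $W\ge G^*$. Whenever $W=G^*$, the best balanced policy has the best guarantee over service-time distributions.

**Lemma 8.** *If $\theta_{(x,i)}=\theta_i\in(0,1)$ depends only on the class, then $W\le D(\theta\nabla h)$ for every $h$.*

*Proof.* Let a class-$i$ requirement be *short*, that is, exponential with mean $\varepsilon$, with probability $1-\theta_i$. Otherwise it is *long*, that is, exponential with mean $(1-(1-\theta_i)\varepsilon)/\theta_i$. Let $y(s)$ be the vector counting long customers, and $\ell(s)$ the number of short ones. Apply the controlled generator to

$$H(s)=h(y(s))+K\varepsilon\ell(s),$$

and add the reward rate.

If $\ell(s)=0$, the result is $B_{|s|}(\theta\nabla h,\gamma(s))+O(\varepsilon)$. If $\ell(s)\ge1$, short customers leave at rate at least $c/\varepsilon$, where $c=\min_a\varphi_a/\max_x\|x\|$, and all other rates are bounded. The result is then at most $K_0-cK+O(\varepsilon)$, with $K_0$ independent of $K$ and $\varepsilon$.

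For a large enough fixed $K$, both expressions are at most $D(\theta\nabla h)+O(\varepsilon)$, uniformly in the policy. It remains to take stationary means and let $\varepsilon\to0$. ∎

### 4.2 Pricing with exponential demand

Here $R_{(x,i)}=R_i$. We say that class $i$ has *exponential demand with scale* $\kappa_i>0$ if $R_i$ has a maximizer $\gamma_i^\circ>0$ and

$$R_i(\gamma)=\kappa_i\gamma\big(1-\log(\gamma/\gamma_i^\circ)\big),\qquad 0\le\gamma\le\gamma_i^\circ.$$

For instance, exponential valuations with mean $\kappa_i$ give $R_i(\gamma)=-\kappa_i\gamma\log\gamma$ and $\gamma_i^\circ=1/\mathrm e$.

The model is *monotone* if $\varphi_i(x)\ge\varphi_i(y)$ whenever $x\le y$ and $x_i=y_i$. Loss networks, where $\varphi_i(x)=\mu_ix_i$, are monotone. So are processor-sharing queues, where $\varphi_i(x)=\mu_ix_i/\|x\|$.

**Theorem 9.** *Suppose that the model is monotone, that $r$ is non-increasing, and that every class has exponential demand. Then $W=G^*$. If moreover $\kappa_1=\dots=\kappa_n$, then the Markov realization has an optimal policy that is balanced.*

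*Proof.* Take $\theta_i=c\kappa_i$. For the first claim, choose $c>0$ so small that each $\theta_i<1$. For the second, choose $c=1/\kappa_1$, so that the thinned chain is the Markov realization.

The thinned chain is finite and unichain under every policy, with compact action sets and continuous data. Its optimality equation therefore has a solution [16, Section 8.4]: there exist $g$ and $h$ such that $D_x(\theta\nabla h)=g$ for every $x$.

*Step 1: $h$ is non-increasing.* Let $\delta$ be the maximum of $h(y)-h(x)$ over the pairs $x\le y$. Choose a maximizing pair with $\|y\|$ minimal, and suppose that $y\neq0$.

Let $\gamma$ maximize $B_y(\theta\nabla h,\cdot)$. Use the same action at $x$, with $\gamma_i=0$ if $y+e_i\notin\mathcal X$. Since $R_i(0)=0$, we have $\bar r(x,\gamma)\ge\bar r(y,\gamma)$. We also have $B_x\le g=B_y$. Hence the drift of $h$ at $y$ is at least its drift at $x$.

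Couple the transitions from $x$ and $y$ so that arrivals are simultaneous, and class-$i$ departures are simultaneous at rate $\theta_i\min(\varphi_i(x),\varphi_i(y))$. By monotonicity, a class-$i$ departure from $y$ alone requires $x_i<y_i$. Each coupled transition thus leads to a pair $x'\le y'$.

The difference of the two drifts is the sum of the terms $h(y')-h(x')-\delta$, weighted by the rates. These terms are non-positive, and by minimality they are negative when $\|y'\|<\|y\|$. Such transitions have a positive total rate, which is a contradiction. Hence $y=0$ and $\delta=0$.

*Step 2: The optimal policy is balanced.* For $t\le0$, the function $R_i(\gamma)+\gamma t$ is maximized at $\gamma_i^\circ\mathrm e^{t/\kappa_i}$. The maximum in the optimality equation is therefore attained by

$$\gamma_{(x,i)}=\gamma_i^\circ\exp\big(c\,[h(x+e_i)-h(x)]\big).$$

This policy is balanced, with $\Gamma(x)=\mathrm e^{c(h(x)-h(0))}\prod_i(\gamma_i^\circ)^{x_i}$. The distribution $\pi_\Gamma$ satisfies detailed balance for the thinned chain. By (2),

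$$D(\theta\nabla h)=g=G_\theta(\gamma)=G(\Gamma)\le G^*.$$

Lemma 8 gives the first claim, and (2) gives the second. ∎

The form of the maximizer in Step 2 is familiar from dynamic pricing [8] and from control with a relative-entropy cost [19]. What we add is that it yields balance although departures are not controlled.

In particular, consider any loss network with exponential holding times and exponential valuations of a common mean. Its optimal dynamic prices produce a reversible process and keep their revenue under all phase-type holding times. Exponential holding times are thus the least favorable ones. No other demand behaves in this way.

**Proposition 10.** *Let $R_1$ and $R_2$ be strictly concave, with $R_i(0)=0$ and positive maximizers. Take $\mathcal X=\{0,1\}^2$ and $\varphi_i(x)=x_i$. Suppose that the Markov realization has a balanced optimal policy for all arrival rates and all non-increasing $r$. Then both classes have exponential demand, with the same scale.*

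*Proof.* See Appendix B. ∎

### 4.3 A two-class Erlang system

Let $\mathcal X=\{x\in\mathbb N^2:x_1+x_2\le N\}$, $\varphi_i(x)=\mu_ix_i$, $r=0$ and $R_i(\gamma)=b_i\gamma$. Write $\rho_i=\lambda_i/\mu_i$ for the loads and $w_i=b_i\mu_i$ for the revenue rates.

With identical exponential holding times, trunk reservation is optimal [13]. This policy is imbalanced in general, and its behavior under other distributions is studied in [14]. Thresholds are known to be optimal among masks [17]. When low-value demand is heavy, we show that they have the best guarantee among all policies.

**Theorem 11.** *Suppose that $w_1>w_2>0$ and $\rho_2(w_1-w_2)\ge2Nw_1$. Then $W=G^*$, and this value is achieved by a mask of the form $\{x\in\mathcal X:x_2\le K\}$.*

*Proof.* See Appendix C. ∎

### 4.4 Toy example

Let $\mathcal X=\{0,1\}^2$, $\lambda_i=1$ and $\varphi_i(x)=x_i$. We abbreviate the states as $00$, $10$, $01$ and $11$. Let $r(x)=\mathbb 1[x=10]$. The admission reward is $2$ on every arc, except on $10\to11$, where it is $0$. Assumption M holds. The five masks have gains $0$, $1$, $3/2$, $5/3$ and $7/4$, so $G^*=7/4$.

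Consider the policy that rejects class 2 in state $10$ and admits all other feasible arrivals. In a Whittle realization, Little's law says that the total throughput equals the mean number of customers:

$$2\pi_{00}+\pi_{01}=\pi_{10}+\pi_{01}+2\pi_{11}.$$

The gain is then $\pi_{10}+2(2\pi_{00}+\pi_{01})=2$, whatever the service-time distributions. Thus $W\ge2>G^*$.

On the other hand, take $h(00)=0$, $h(01)=-4$, $h(11)=-8$ and $h(10)=-12$, together with the following values of $\theta$.

| Arc | $00\to10$ | $00\to01$ | $10\to11$ | $01\to11$ |
|---|---|---|---|---|
| $\theta_a$ | $1/24$ | $7/16$ | $1/16$ | $1/2$ |
| $\theta_a\nabla_ah$ | $-1/2$ | $-7/4$ | $1/4$ | $-2$ |

Then $D_x(\theta\nabla h)=7/4$ in all four states. In the corresponding systems $Q_\varepsilon$, no policy earns more than $7/4+O(\varepsilon)$, as Theorem 2 predicts.

## 5 Conclusion

We have shown that the best balanced gain is exactly what can be guaranteed from the macroscopic description of a quasi-reversible system. Any advantage of an imbalanced policy therefore relies on further knowledge of the internal dynamics. With exponential demand of a common scale, there is no such advantage in monotone Markov systems.

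Two questions remain open. First, we have not determined $W$ in general, even for the Erlang system outside the regime of Theorem 11. Second, our cycle-canceling argument treats the classes separately. It does not cover load balancing, where the arrival probabilities are coupled by a constraint.

## A Proof of Theorem 7

Call an arc *inner* if both ends are in $\mathcal A$, *crossing* if only $a^-$ is, and *outer* otherwise. Let $\gamma^*$ be the policy of the mask $\mathcal A$, and $\pi^*$ its macrostate law.

*Step 1: A dual vector with slack.* Add $\delta(1-\gamma)$ to $R_a(\gamma)$ on inner arcs, and add $\delta$ to $r$ outside $\mathcal A$. The gain of $\mathcal A$ is unchanged. For small $\delta>0$, it remains the best balanced gain, by uniqueness and (F2). By Lemma 4, some $v$ satisfies $D'(v)=G^*$, where the prime refers to the perturbed rewards.

By balance, the terms in $v$ cancel in the sum $\sum_x\pi^*(x)B'_x(v,\gamma^*(x))$, which therefore equals $G^*$. Hence $\gamma^*(x)$ maximizes $B'_x(v,\cdot)$ for each $x\in\mathcal A$. Returning to the original rewards, we obtain

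$$\begin{aligned}
&v_a>-b_a\ \text{ on inner arcs},&&v_a\le-b_a<0\ \text{ on crossing arcs},\\
&D_x(v)\le G^*\ \text{ for }x\in\mathcal A,&&D_x(v)<G^*\ \text{ for }x\notin\mathcal A.
\end{aligned}\tag{7}$$

*Step 2: Writing $v$ as $\theta\nabla h$.* Apply Lemma 5 to the outer arcs, with $\gamma^\circ\equiv1$ and $\eta$ small. This does not affect $D_x$ for $x\in\mathcal A$, so (7) is preserved. It gives a function $h_1$ with $v_a\nabla_ah_1>0$ on outer arcs.

Next, let $c_a=\Pi(a^-)\lambda_a$. As long as the inner entries satisfy $v_a\ge-b_a$, they affect $D_x(v)$ only through $\sum_{a^-=x}c_av_a-\sum_{a^+=x}c_av_a$. Keeping these quantities fixed, choose the inner entries $v_a\geq -b_a$ so as to minimize

$$\sum_{a\text{ inner}}c_a\big[(v_a+b_a)\log(1+v_a/b_a)-v_a\big].$$

A minimizer exists by coercivity. It satisfies $v_a>-b_a$ on all inner arcs, because a strictly feasible point exists and the derivative is $-\infty$ at $-b_a$. Thus (7) still holds. The Lagrange conditions give a function $h_0$ on $\mathcal A$ with $\log(1+v_a/b_a)=\nabla_ah_0$ on inner arcs.

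Let $h=h_0$ on $\mathcal A$ and $h=h_1-C$ elsewhere, with $C$ so large that $\nabla_ah<0$ on crossing arcs. On every arc, $v_a$ and $\nabla_ah$ now have the same sign or both vanish. After scaling $h$, we have $v=\theta\nabla h$ for some $\theta\in(0,1)^{\mathcal E}$.

*Step 3: Conclusion.* Suppose that $\gamma$ differs from $\gamma^*$ at some state of $\mathcal A$, and let $x$ be a minimal such state. The thinned chain can reach $x$ from its recurrent state $0$, so $\sigma(x)>0$.

If $\gamma_a<1$ on an inner arc leaving $x$, then $B_x(v,\gamma(x))<G^*$ by (7). Otherwise, $\gamma_a>0$ on a crossing arc leaving $x$, so that $\sigma(a^+)>0$ and $D_{a^+}(v)<G^*$. In both cases, (2) gives $G_\theta(\gamma)<G^*$. By (6), $G(Q_\varepsilon,\gamma)<G^*$ for small $\varepsilon$. ∎

## B Proof of Proposition 10

Let $\alpha_i(t)$ be the unique maximizer of $R_i(\gamma)+\gamma t$. This function is continuous and non-decreasing. It is positive at $0$, and it tends to $0$ as $t\to-\infty$. Let $I_i$ be the open interval $\{t<0:\alpha_i(t)>0\}$.

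Fix $t_1\in I_1$ and $t_2\in I_2$. Let $\delta$ be small enough that $t_i+\delta\in I_i$ and $t_i+2\delta<0$ for $i=1,2$. Set $h(x)=t_1x_1+t_2x_2+\delta x_1x_2$, and define $r$ by requiring that $D_x(\nabla h)=0$ for all $x$.

As the arrival rates tend to zero, $r(x)$ tends to $t_1x_1+t_2x_2+2\delta x_1x_2$, which is strictly decreasing. Hence $r$ is non-increasing for small arrival rates.

By (2), a policy is optimal if and only if it uses $\gamma_{(x,i)}=\alpha_i(\nabla_{(x,i)}h)$ at its recurrent states. These probabilities are positive, so all four states are recurrent and the optimal policy is unique. By hypothesis it is balanced, which means that

$$\log\alpha_1(t_1+\delta)-\log\alpha_1(t_1)=\log\alpha_2(t_2+\delta)-\log\alpha_2(t_2).$$

The monotone function $\log\alpha_2$ is differentiable at some point of $I_2$, with derivative $\beta$, say. Letting $\delta\to0$ shows that $\log\alpha_1$ has derivative $\beta$ throughout $I_1$, and then that $\log\alpha_2$ has derivative $\beta$ throughout $I_2$. Thus $\alpha_i(t)=\alpha_i(0)\mathrm e^{\beta t}$ on $I_i$. Continuity forces $I_i=(-\infty,0)$, and the limit at $-\infty$ forces $\beta>0$.

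Finally, $-t$ is a supergradient of $R_i$ at $\alpha_i(t)$. Therefore $R_i'(\gamma)=-\beta^{-1}\log(\gamma/\alpha_i(0))$ on $(0,\alpha_i(0))$. Integrating from $R_i(0)=0$ gives exponential demand with scale $1/\beta$. ∎

## C Proof of Theorem 11

Let $Z(c)=\sum_{j=0}^c\rho_1^j/j!$, with $Z(-1)=0$. Let $u(c)=\rho_1Z(c-1)/Z(c)$ be the mean of the Poisson law with parameter $\rho_1$ truncated at $c$. It increases with $c$, and $u(c)\le c$. For $0\le k\le N$, set

$$P(k)=\frac{\rho_2^k}{k!}Z(N-k),\qquad F(k)=w_2k+w_1u(N-k).$$

The mask $\{x_2\le K\}$ has gain $\sum_{k\le K}P(k)F(k)/\sum_{k\le K}P(k)$. Let $g$ be the largest of these gains. Since $g\le G^*\le W$, it suffices to prove that $W\le g$.

*Step 1: The class-2 arcs.* For $-1\le k\le N$, let

$$f_k=\max_{k\le L\le N}\sum_{l=k+1}^LP(l)\big(F(l)-g\big).$$

Then $f_k\ge0$, $f_{-1}=f_N=0$, and $f_{k-1}\ge f_k+P(k)(F(k)-g)$. Define

$$\beta_k=\frac{f_k\,k!}{\rho_2^k\,Z(N-k-1)}\quad\text{for }0\le k<N,\qquad\beta_{-1}=\beta_N=0.$$

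On every class-2 arc leaving the row $\{x_2=k\}$, take $v_a=\beta_k/\lambda_2-b_2$.

Fix a row $k$, and write $c=N-k$ and $\alpha_k=w_2k-k\beta_{k-1}/\rho_2$. The class-2 arcs contribute $\alpha_k+\beta_k\mathbb 1[x_1<c]$ to $D_x(v)$. View this quantity as the occupation reward of a one-class model on $\{0,\dots,c\}$. In that model, the mask $\{0,\dots,J\}$ has gain

$$V_k(J)=\alpha_k+w_1u(J)+\beta_k\qquad\text{for }J<c,$$

$$V_k(c)=\alpha_k+w_1u(c)+\beta_k\frac{Z(c-1)}{Z(c)}=F(k)+\frac{f_k-f_{k-1}}{P(k)}\le g.$$

*Step 2: The full row is the best mask.* We prove by induction on $k<N$ that

$$\beta_k\le w_1\big(c-u(c-1)\big)\qquad\text{and}\qquad V_k(c-1)\le V_k(c).\tag{8}$$

Both claims are clear if $\beta_k=0$. Otherwise $f_k>0$, so that $F(l)>g$ for some $l>k$. Let $j=l-k\ge1$ and $d=N-l-u(N-l)\ge0$. Then

$$w_2k+w_1c-g>w_1(d+j)-w_2j\ge(w_1-w_2)(d+j).$$

If $k\ge1$, the induction hypothesis gives

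$$\beta_{k-1}\le w_1\big(c+1-u(c)\big)\le w_1(d+j+1)\le2w_1(d+j).$$

The assumption on $\rho_2$ then yields $k\beta_{k-1}/\rho_2\le(w_1-w_2)(d+j)$, which also holds for $k=0$. Hence $\alpha_k+w_1c\ge g\ge V_k(c)$.

Now $V_k(c)$ is a strict convex combination of $V_k(c-1)$ and $\alpha_k+w_1c$. It follows that $V_k(c-1)\le V_k(c)\le\alpha_k+w_1c$, which gives both claims in (8).

*Step 3: Conclusion.* Since $u$ is increasing, Step 2 shows that every mask of every row has gain at most $g$. By (F2) and Lemma 4, applied row by row, the entries of $v$ on the class-1 arcs can be chosen so that $D(v)\le g$.

Choose $h_1$ with $\nabla_ah_1=v_a$ on class-1 arcs. Choose $h_2$, depending only on $x_2$, with $\nabla_ah_2=v_a$ on class-2 arcs. Let $\theta_1=1/2$, $\theta_2=\delta$ and $h=2h_1+h_2/\delta$. Then $\theta\nabla h\to v$ as $\delta\to0$, and Lemma 8 gives $W\le D(v)\le g$. ∎
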